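\documentclass[12pt,reqno]{amsart}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amssymb,mathtools,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{step}{Step}
\setlist[enumerate]{label=(\alph*),itemsep=0.2em}
\renewcommand{\*}[1]{\mathbf{#1}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\br}{\mathbb{R}}
\newcommand{\be}{\mathbb{E}}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\eps}{\boldsymbol{\varepsilon}}
\newcommand{\WP}{\widehat{\mathbf{P}}}
\newcommand{\TP}{\widetilde{\mathbf{P}}}
\newcommand{\WM}{\widehat{\mathbf{M}}}
\newcommand{\TM}{\widetilde{\mathbf{M}}}
\newcommand{\WPi}{\widehat{\boldsymbol{\Pi}}}
\newcommand{\TPi}{\widetilde{\boldsymbol{\Pi}}}
\newcommand{\De}{\boldsymbol{\Delta}}
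\newcommand{\bhat}{\widehat{\boldsymbol{\beta}}_{SCCE}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[A Short Proof of Asymptotic Normality for Sieve CCE]
{A Short Proof of the Maschmann--Westerlund Theorem on Panel Data Models with
Nonlinear Factor Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Maschmann and Westerlund have shown that their sieve common correlated effects
(SCCE) estimator is $\sqrt{NT}$-consistent and asymptotically normal when
unobserved factors enter a panel regression through unknown functions. The
setting is one with $T/N\to0$, mutually and cross-sectionally independent
errors with limited serial correlation, and an accurate, well-conditioned sieve
that does not grow too fast. We give a short, self-contained proof of their
theorem. The estimated sieve enters through a single bound on the distance
between two projections, one identity then reduces the estimator to a sum of
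independent terms, and Lyapunov's condition for that sum takes one line. The
proof also shows that their mixing conditions can be dropped, and that their
condition on the growth of the sieve can be relaxed by a factor equal to its
dimension.
\end{abstract}

\maketitle

\noindent\textbf{JEL Classification:} C13; C14; C33.

\section{Introduction}\label{intro}

Suppose that an outcome $y_{i,t}\in\br$ and regressors $\*x_{i,t}\in\br^d$ are
recorded for units $i=1,\dots,N$ in periods $t=1,\dots,T$, and that
\begin{align}
y_{i,t}&=\*x_{i,t}'\bs\beta+g_i(\*f_t)+\varepsilon_{i,t},\label{y}\\
\*x_{i,t}&=\*G_i(\*f_t)+\*v_{i,t}.\label{x}
\end{align}
The factors $\*f_t\in\br^m$ and the errors $\varepsilon_{i,t}$ and $\*v_{i,t}$
are unobserved. The functions $g_i$ and $\*G_i$ are nonrandom and unknown, and
the dimensions $d$ and $m$ are fixed. The object of interest is $\bs\beta$.

When $g_i$ and $\*G_i$ are linear, the common correlated effects (CCE) method of
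Pesaran (2006) controls for the factors by means of cross-sectional averages of
the data. Maschmann and Westerlund (2025), henceforth MW, cover nonlinear
functions by projecting on $K$ sieve transformations of those averages. Their
Theorem 1 says that the resulting ``SCCE'' estimator is asymptotically normal at
the rate $\sqrt{NT}$. Its main requirements are independent errors with limited
serial correlation, $T/N\to0$, and conditions on the accuracy, conditioning and
growth of the sieve.

The only proof of this theorem known to us is the original one. It splits the
numerator of the estimator into eight terms. Four of them contain a difference
of projections, which is in turn expanded into four matrix products. The pieces
are bounded with the help of five lemmas and two corollaries, involving sums of
Kronecker products, differences of inverse Gram matrices and the area formula.

Our contribution is a much shorter proof. We use the estimated basis only once,
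to show that the feasible projection is within $o_p((NT)^{-1/4})$ of one that
depends on the factors alone (Lemma \ref{L1}). After that, no sieve coefficient
or Gram matrix has to be tracked. The numerator is handled by the single
identity \eqref{key}, whose terms yield to the Cauchy--Schwarz inequality and
one variance bound. We also verify the conditions of the central limit theorem,
which MW invoke without giving details. We use none of their lemmas, and no
result deeper than Lyapunov's theorem. Our assumptions are implied by theirs, so
their theorem is recovered in full (Corollary \ref{C1}).

Several ingredients come from earlier work. The model, the estimator, the limit
law and the comparison with a noise-free basis are due to MW. So is the device
of summing over units before applying Cauchy--Schwarz, which they use term by
term in Kronecker form and we use once. The closest precedent for our
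organization of the argument is Beyhum and Gautier (2020), who work with trace
inner products and the Frobenius error of estimated projections. Their estimator
projects out both factors and loadings, and their general theorem takes as given
operator norm bounds for the errors and a limit law for the infeasible score.
The matrix inequality behind Lemma \ref{L1} belongs to classical perturbation
theory (see Wedin, 1973, Stewart, 1977, and Xu, 2018), and the fourth-root
threshold is familiar from partially linear models (see Robinson, 1988, and
Chernozhukov et al., 2018).\footnote{Other estimators for nonlinear two-way
heterogeneity are studied by Freeman and Weidner (2023), Beyhum and Mugnier
(2025), Freeman and Kristensen (2026), and Chen and Freeman (2026). Chen, Ma and
Yu (2026) also expand a score in the error of estimated projections, for a
cross-fitted estimator with linear factors. None of these estimators is SCCE.}

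Section \ref{model} defines the estimator and explains the idea of the proof.
Section \ref{results} states the assumptions and results, and Section \ref{conc}
closes with their limits. Appendix \ref{app} contains all proofs.

\smallskip
\noindent\textbf{Notation:} We write $\langle\*A,\*B\rangle\equiv\tr(\*A'\*B)$,
and $\|\*A\|\equiv\langle\*A,\*A\rangle^{1/2}$ is the Frobenius norm, which is
submultiplicative. A bar indicates an average over $i$. Extreme eigenvalues are
$\lambda_{\min}$ and $\lambda_{\max}$. Limits are taken as $N,T\to\infty$
jointly, and w.p.a.1 abbreviates ``with probability approaching one''. The
letter $C$ stands for finite constants that do not depend on $i$, $t$, $N$, $T$
or $K$.

\section{Motivation and Estimation Procedure}\label{model}

Stacking the $T$ periods as rows turns \eqref{y} and \eqref{x} into
\[
\*y_i=\*X_i\bs\beta+\*g_i(\*F)+\eps_i,\qquad \*X_i=\*G_i(\*F)+\*V_i,
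\]
where $\*F\equiv[\*f_1,\dots,\*f_T]'$. The observed vector
$\*z_{i,t}\equiv[y_{i,t},\*x_{i,t}']'$ equals $\cg_i(\*f_t)+\*u_{i,t}$, with
\[
\cg_i(\*f)\equiv
\begin{bmatrix}g_i(\*f)+\bs\beta'\*G_i(\*f)\\ \*G_i(\*f)\end{bmatrix},
\qquad
\*u_{i,t}\equiv
\begin{bmatrix}\varepsilon_{i,t}+\bs\beta'\*v_{i,t}\\ \*v_{i,t}\end{bmatrix}.
\]
For a chosen basis $\*p:\br^{d+1}\to\br^K$, the estimator of MW is computed as
follows.

\begin{step}[Factor proxy]
Set $\widehat{\*f}_t\equiv\overline{\*z}_t=\overline{\cg}(\*f_t)+\overline{\*u}_t$.
\end{step}

\begin{step}[Sieve]
Let $\WP$ be the $T\times K$ matrix with rows $\*p(\widehat{\*f}_t)'$, let $\WPi$
be the orthogonal projection on its column space, and put $\WM\equiv\*I_T-\WPi$.
\end{step}

\begin{step}[Pooled least squares]
Compute
\[
\bhat\equiv\Big(\sum_{i=1}^N\*X_i'\WM\*X_i\Big)^{-1}\sum_{i=1}^N\*X_i'\WM\*y_i.
\]
\end{step}

Define $\TP$, $\TPi$ and $\TM$ in the same way from the noise-free proxies
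$\overline{\cg}(\*f_t)$, and let
\[
\De\equiv\WM-\TM .
\]
Because $\TM$ is a function of $\*F$, it is independent of the errors. The
difficulty lies in $\De$, which depends on the same errors that it multiplies.
However, $\De$ is common to all units, so for any $T$-vectors $\*a_i$ and $\*b_i$,
\begin{equation}\label{swap}
\sum_{i=1}^N\*a_i'\De\*b_i=\Big\langle\De,\sum_{i=1}^N\*a_i\*b_i'\Big\rangle .
\end{equation}
If one of the two vectors is an error, the sum on the right is centered and has
norm of order $T\sqrt N$ rather than $TN$. Cauchy--Schwarz can then be applied
however $\De$ depends on that sum. If both vectors are factor components, we
instead use $\WM=\WM^2$ to obtain a product of two small residuals. Every part
of the numerator is of one of these two kinds.

\section{Assumptions and Asymptotic Results}\label{results}

\begin{assumption}[Errors]\label{A1}\leavevmode
\begin{enumerate}
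\item $\*F,\eps_1,\dots,\eps_N,\*V_1,\dots,\*V_N$ are mutually independent.
\item $\varepsilon_{i,t}$ and $\*v_{i,t}$ have mean zero, and
$\be\varepsilon_{i,t}^4+\be\|\*v_{i,t}\|^4\le C$.
\item The eigenvalues of $\bs\Omega_{\varepsilon,i}\equiv\be(\eps_i\eps_i')$ and
$\bs\Omega_{v,i}\equiv\be(\*V_i\*V_i')$ are at most $C$.
\item The following limits exist, and the first is positive definite:
\[
\bs\Sigma_v\equiv\lim\frac1{NT}\sum_{i=1}^N\be(\*V_i'\*V_i),\qquad
\bs\Theta\equiv\lim\frac1{NT}\sum_{i=1}^N
\be(\*V_i'\bs\Omega_{\varepsilon,i}\*V_i).
\]
\end{enumerate}
\end{assumption}

\begin{assumption}[Factor component]\label{A2}\leavevmode
\begin{enumerate}
\item $\be\|\cg_i(\*f_t)\|^2\le C$.
\item For some matrices $\bs\alpha_i\in\br^{K\times(d+1)}$,
\[
\frac1{NT}\sum_{i=1}^N\sum_{t=1}^T
\be\big\|\cg_i(\*f_t)-\bs\alpha_i'\*p(\overline{\cg}(\*f_t))\big\|^2
=o\big((NT)^{-1/2}\big).
\]
\end{enumerate}
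\end{assumption}

\begin{assumption}[Basis functions]\label{A3}\leavevmode
\begin{enumerate}
\item For some constant $c>0$, $\lambda_{\min}(T^{-1}\TP'\TP)\ge c$ w.p.a.1.
\item $\*p$ is Lipschitz on $\br^{d+1}$ with constant $\zeta_1(K)\ge1$.
\item $K/T\to0$ and $\sqrt{T/N}\,\zeta_1(K)^2\to0$. In particular, $T/N\to0$.
\end{enumerate}
\end{assumption}

These are the consequences of Assumptions 1--6 of MW that our argument needs.
They contain no mixing or stationarity condition, and no condition on the Gram
matrix of the estimated basis $\WP$. Smoothness of the functions and injectivity
of $\overline{\cg}$ matter only as a way of obtaining Assumption \ref{A2}.
Assumption \ref{A3}(c) relaxes MW's requirement that
$\sqrt{T/N}\,K\zeta_1(K)^2\to0$.

The first result contains everything we need to know about the estimated basis.

\begin{lemma}\label{L1}
Under Assumptions \ref{A1} and \ref{A3},
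$\|\De\|=O_p(\zeta_1(K)/\sqrt N)=o_p((NT)^{-1/4})$.
\end{lemma}

This rate makes SCCE asymptotically equivalent to least squares with the factor
components known and removed.

\begin{theorem}\label{T1}
If Assumptions \ref{A1}--\ref{A3} hold, then $\bhat$ is well defined w.p.a.1, and
\[
\sqrt{NT}(\bhat-\bs\beta)
=\bs\Sigma_v^{-1}\frac1{\sqrt{NT}}\sum_{i=1}^N\*V_i'\eps_i+o_p(1)
\overset d\to\mathcal N(\*0,\bs\Sigma_v^{-1}\bs\Theta\bs\Sigma_v^{-1}).
\]
\end{theorem}

\begin{corollary}[Theorem 1 of MW]\label{C1}
The conclusion of Theorem \ref{T1} holds under Assumptions 1--6 of MW.
\end{corollary}

Appendix \ref{appC} restates the parts of those assumptions that are used. We
read them as MW do in their own proof (see the proofs of their Lemmas A1 and
A2): independence refers to entire processes, and bounds and rates are uniform
over units and sample sizes.

\begin{remark}
Suppose that $\zeta_1(K)=O(K^{3/2})$, the spline case considered by MW, and that
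the root mean square approximation error is $O(K^{-\lambda/m})$. Then
Assumptions \ref{A2}(b) and \ref{A3}(c) hold whenever
\[
(NT)^{m/(4\lambda)}\ll K\ll\min\{T,(N/T)^{1/6}\}.
\]
The corresponding range in MW has the exponent $1/8$ in place of $1/6$, and is
nonempty along some path $T=N^\rho$ only if $\lambda>5m/2$. The range above is
nonempty along $T=N^{1/7}$ once $\lambda>2m$. The remaining assumptions,
including \ref{A3}(a), are still required.
\end{remark}

\begin{remark}
Central limit theorems without mixing are known for clustered data. For a
balanced panel with uniformly integrable $r$th moments, Theorem 2 of Hansen and
Lee (2019) asks for $T=O(N^{1-2/r})$, which is more than we assume. Inequality
\eqref{third} below needs only $T/N\to0$, because the score is an inner product
of two independent vectors with bounded covariance matrices.
\end{remark}

\section{Concluding Remarks}\label{conc}

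Under Assumptions \ref{A1}--\ref{A3}, the sieve affects the limit theory of SCCE
through three facts. The noise-free projection has rank $o(T)$, it captures the
factor components up to a root mean square error of $o((NT)^{-1/4})$, and it is
estimated with a Frobenius error of $o_p((NT)^{-1/4})$. Like the theorem of MW,
our result does not cover proportional growth of $N$ and $T$, or a singular Gram
matrix for the noise-free basis. We have not considered variance estimation or
the bootstrap.

\section*{AI Statement}
This paper was written by an AI system. The authors of MW had no part in it.

\section*{References}
\begingroup\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0.2em}
\item Beyhum, J. and Gautier, E. (2020). Factor and factor loading augmented
estimators for panel regression. arXiv:2010.01837.
\item Beyhum, J. and Mugnier, M. (2025). Inference after discretizing
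time-varying unobserved heterogeneity. arXiv:2412.07352.
\item Chen, B., Ma, Y. and Yu, Q. (2026). Semiparametric inference in panel data
with interactive and high-dimensional confounding. arXiv:2611.14385.
\item Chen, K. and Freeman, H. (2026). Linear regression with common unobserved
heterogeneity. arXiv:2610.25589.
\item Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C.,
Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment
and structural parameters. \emph{Econometrics Journal}, 21, C1--C68.
\item Freeman, H. and Kristensen, D. (2026). Inference on linear regressions
with two-way unobserved heterogeneity. arXiv:2605.06491.
\item Freeman, H. and Weidner, M. (2023). Linear panel regressions with two-way
unobserved heterogeneity. \emph{Journal of Econometrics}, 237, 105498.
\item Hansen, B. E. and Lee, S. (2019). Asymptotic theory for clustered samples.
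\emph{Journal of Econometrics}, 210, 268--290.
\item Maschmann, C. and Westerlund, J. (2025). Estimation of panel data models
with nonlinear factor structure. arXiv:2512.03693. We refer to the version of
October 2026.
\item Pesaran, M. H. (2006). Estimation and inference in large heterogeneous
panels with a multifactor error structure. \emph{Econometrica}, 74, 967--1012.
\item Robinson, P. M. (1988). Root-$N$-consistent semiparametric regression.
\emph{Econometrica}, 56, 931--954.
\item Stewart, G. W. (1977). On the perturbation of pseudo-inverses, projections
and linear least squares problems. \emph{SIAM Review}, 19, 634--662.
\item Wedin, P.-\AA. (1973). Perturbation theory for pseudo-inverses.
\emph{BIT}, 13, 217--232.
\item Xu, X. (2018). On the perturbation of an $L^2$-orthogonal projection.
arXiv:1809.00200.
\end{list}
\endgroup

\appendix
\section{Proofs of Main Results}\label{app}

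\subsection{Proof of Lemma \ref{L1}}

On the event in Assumption \ref{A3}(a) we have $\tr\WPi\le K=\tr\TPi$, so
\[
\|\De\|^2=\tr\TPi+\tr\WPi-2\tr(\WPi\TPi)\le2\tr(\WM\TPi)=2\|\WM\TPi\|^2 .
\]
Since $\WM\WP=\*0$, we can write $\WM\TPi=\WM(\TP-\WP)(\TP'\TP)^{-1}\TP'$. The
operator norms of $\WM$ and $(\TP'\TP)^{-1}\TP'$ are at most $1$ and
$(cT)^{-1/2}$. With Assumption \ref{A3}(b), this gives
\[
\|\De\|^2\le\frac2{cT}\|\WP-\TP\|^2
\le\frac{2\zeta_1(K)^2}{cT}\sum_{t=1}^T\|\overline{\*u}_t\|^2 .
\]
By Assumption \ref{A1}(a)--(b), $\be\|\overline{\*u}_t\|^2\le C/N$. Hence
$\|\De\|^2=O_p(\zeta_1(K)^2/N)$, which is $o_p((NT)^{-1/2})$ by Assumption
\ref{A3}(c). \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{T1}}

Put $n\equiv NT$,
\[
\*Q\equiv\frac1n\sum_{i=1}^N\*X_i'\WM\*X_i,\qquad
\*s\equiv\frac1{\sqrt n}\sum_{i=1}^N\*X_i'\WM(\*g_i(\*F)+\eps_i),
\]
so that $\sqrt n(\bhat-\bs\beta)=\*Q^{-1}\*s$ whenever $\*Q$ is invertible. Fix a
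unit vector $\*a\in\br^d$. Let $\*G$, $\*V$, $\*H$ and $\*E$ be the $T\times N$
matrices whose $i$th columns are $\*G_i(\*F)\*a$, $\*w_i\equiv\*V_i\*a$,
$\*g_i(\*F)$ and $\eps_i$, respectively, and let $\*X\equiv\*G+\*V$. Then
\[
\*a'\*Q\*a=n^{-1}\|\WM\*X\|^2,\qquad
\*a'\*s=n^{-1/2}\langle\*X,\WM(\*H+\*E)\rangle .
\]
Throughout, moment bounds become bounds in probability by Markov's inequality.

\medskip\noindent\emph{Second moments.}
The entries of $\*G$ and $\*H$ are $[0,\*a']\cg_i(\*f_t)$ and
$[1,-\bs\beta']\cg_i(\*f_t)$. As $\TM$ is a contraction that annihilates $\TP$,
Assumptions \ref{A1}(b) and \ref{A2} give
\begin{equation}\label{size}
\be\big(\|\*G\|^2+\|\*H\|^2+\|\*X\|^2\big)=O(n),\qquad
\be\big(\|\TM\*G\|^2+\|\TM\*H\|^2\big)=o(\sqrt n).
\end{equation}
Let $\*W$ be $\*E$ or $\*V$. Its columns are independent and centered, and their
covariance matrices are at most $C\*I_T$ by Assumption \ref{A1}(c) and
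$\*a\*a'\preceq\*I_d$. Hence, for conformable $\*A$ and $\*B$ that are jointly
independent of $\*W$,
\begin{equation}\label{var}
\be\langle\*A,\*W\rangle^2\le C\,\be\|\*A\|^2,\qquad
\be\|\*A\*W\*B\|^2\le C\,\be\big(\|\*A\|^2\|\*B\|^2\big).
\end{equation}
The first inequality follows by conditioning on $\*A$, and the second is the
first applied to each entry of $\*A\*W\*B$. Now set
$\*R\equiv\TM\*X-\*V=\TM\*G-\TPi\*V$. Using \eqref{var} with $\*A=\TPi$ and
$\*B=\*I_N$, and then $\|\TPi\|^2\le K=o(T)$, we find
\begin{equation}\label{R}
\be\|\*R\|^2\le2\be\|\TM\*G\|^2+CKN=o(n).
\end{equation}

\medskip\noindent\emph{The numerator.}
Write $\langle\*X,\WM(\*H+\*E)\rangle
=\langle\*G,\WM\*H\rangle+\langle\*X,\WM\*E\rangle+\langle\*V,\WM\*H\rangle$, and
substitute $\WM=\TM+\De$ in the last two terms only. By \eqref{swap},
\begin{equation}\label{key}
\begin{split}
\langle\*X,\WM(\*H+\*E)\rangle-\langle\*V,\*E\rangle
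&=\langle\WM\*G,\WM\*H\rangle
+\big[\langle\*R,\*E\rangle+\langle\TM\*H,\*V\rangle\big]\\
&\quad+\langle\De,\*X\*E'+\*V\*H'\rangle .
\end{split}
\end{equation}
Each of the three terms on the right is $o_p(\sqrt n)$, as we now check. Note
that $\*R$ and $\*X$ are independent of $\*E$, and that $\TM\*H$ and $\*H$ are
independent of $\*V$.
\begin{enumerate}[label=(\roman*)]
\item By \eqref{size} and Lemma \ref{L1},
$\|\WM\*G\|\le\|\TM\*G\|+\|\De\|\|\*G\|=o_p(n^{1/4})$, and the same holds for
$\*H$. Apply Cauchy--Schwarz.
\item By \eqref{size}--\eqref{R}, the bracket has second moment at most
$C\,\be(\|\*R\|^2+\|\TM\*H\|^2)=o(n)$.
\item By \eqref{size} and \eqref{var} with $\*A=\*I_T$,
$\be(\|\*E\*X'\|^2+\|\*V\*H'\|^2)=O(Tn)$. This is $O(n^{3/2})$, since $T\le N$
eventually. Cauchy--Schwarz and Lemma \ref{L1} therefore bound the last term by
$o_p(n^{-1/4})O_p(n^{3/4})$.
\end{enumerate}
It follows that
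\begin{equation}\label{num}
\*a'\*s=\sum_{i=1}^N\xi_i+o_p(1),\qquad \xi_i\equiv n^{-1/2}\*w_i'\eps_i .
\end{equation}

\medskip\noindent\emph{The denominator.}
Assumption \ref{A1}(b) and Cauchy--Schwarz give
\begin{equation}\label{fourth}
\be\|\*w_i\|^4+\be\|\eps_i\|^4\le CT^2 .
\end{equation}
Thus $n^{-1}\|\*V\|^2=n^{-1}\sum_i\|\*w_i\|^2$ has variance at most $C/N$, and its
mean tends to $\*a'\bs\Sigma_v\*a$. Moreover,
$\|\WM\*X-\*V\|\le\|\*R\|+\|\De\|\|\*X\|=o_p(\sqrt n)$. Consequently,
$\*a'\*Q\*a\overset p\to\*a'\bs\Sigma_v\*a$.

\medskip\noindent\emph{The limit distribution.}
The $\xi_i$ are independent and centered, and
$\sum_i\be\xi_i^2\to\*a'\bs\Theta\*a$. By Lyapunov's theorem, $\sum_i\xi_i$
converges in distribution to $\mathcal N(0,\*a'\bs\Theta\*a)$ provided that
$\sum_i\be|\xi_i|^3\to0$. By Assumption \ref{A1}(a) and (c), the conditional mean
of $(\*w_i'\eps_i)^2$ is at most $C\|\*w_i\|^2$ given $\*w_i$, and at most
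$C\|\eps_i\|^2$ given $\eps_i$. Hence
\begin{equation}\label{third}
\be|\*w_i'\eps_i|^3
\le\be\big[(\*w_i'\eps_i)^2(\|\*w_i\|^2+\|\eps_i\|^2)\big]
\le C\,\be\big(\|\*w_i\|^4+\|\eps_i\|^4\big),
\end{equation}
and \eqref{fourth} yields
$\sum_i\be|\xi_i|^3\le CNT^2/n^{3/2}=C\sqrt{T/N}\to0$.

Since $\*a$ was arbitrary and $\*Q$ is symmetric,
$\*Q\overset p\to\bs\Sigma_v$, so $\*Q$ is invertible w.p.a.1. By \eqref{num} and
the Cram\'er--Wold device,
$\*s=n^{-1/2}\sum_i\*V_i'\eps_i+o_p(1)\overset d\to\mathcal N(\*0,\bs\Theta)$.
Slutsky's theorem completes the proof. \hfill$\blacksquare$

\subsection{Proof of Corollary \ref{C1}}\label{appC}

We refer to the assumptions of MW as MW1--MW6, and derive ours from them.

MW1 makes the errors centered, stationary and independent across units, with
bounded moments of order $4+\eta$ for some $\eta>0$. It bounds the eigenvalues
of $\bs\Omega_{\varepsilon,i}$ and $\bs\Omega_{v,i}$, and requires
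$N^{-1}\sum_i\be(\*v_{i,t}\*v_{i,t}')$ to have a positive definite limit
$\bs\Sigma_v$. MW3 makes the factors and the two sets of errors mutually
independent. The existence of $\bs\Theta$ is part of the statement of their
theorem. This gives Assumption \ref{A1}.

MW6(a) includes Assumption \ref{A3}(a). MW6(c) includes
$\sup_{\*u}\|\nabla\*p(\*u)\|\le\zeta_1(K)$, $\zeta_1(K)\ge1$, $K/T\to0$ and
$\sqrt{T/N}\,K\zeta_1(K)^2\to0$. These give the rest of Assumption \ref{A3}.

For Assumption \ref{A2}, write $q(\*f)\equiv1+\|\*f\|^2$. The weighted H\"older
conditions in MW4(a) and MW5 include the growth bounds
\[
\|\cg_i(\*f)\|^2\le Cq(\*f)^{\omega_i},\qquad
1+\|\overline{\cg}(\*f)\|^2\le Cq(\*f)^{\omega},
\]
and MW4(c), evaluated at the point $\overline{\cg}(\*f)$, provides matrices
$\bs\alpha_i$ with
\[
\big\|\cg_i(\*f)-\bs\alpha_i'\*p(\overline{\cg}(\*f))\big\|^2
\le CK^{-2\lambda_i/m}\big(1+\|\overline{\cg}(\*f)\|^2\big)^{\widetilde\omega}.
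\]
The weights $\omega_i$, $\omega$ and $\widetilde\omega$ are nonnegative. By
MW4(b)--(c), $\be\,q(\*f_t)^{\overline\omega}\le C$ for some
$\overline\omega\ge\max\{\omega_i,\omega\widetilde\omega\}$. Setting $\*f=\*f_t$
and taking expectations, we obtain\footnote{If the H\"older radius in MW4(a) is
allowed to vary with $i$, the first bound still follows from the second, because
MW6 also gives
$\be\|\bs\alpha_i'\*p(\overline{\cg}(\*f_t))\|^2=\|\bs\alpha_i\|^2\le C$.}
\[
\be\|\cg_i(\*f_t)\|^2\le C,\qquad
\be\big\|\cg_i(\*f_t)-\bs\alpha_i'\*p(\overline{\cg}(\*f_t))\big\|^2
\le CK^{-2\lambda_i/m}.
\]
MW6(c) requires $\sqrt{NT}K^{-2\lambda_i/m}\to0$, so Assumption \ref{A2} holds
and Theorem \ref{T1} applies. \hfill$\blacksquare$

\end{document}
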